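\documentclass[final,3p,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{procedure}{Procedure}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\begin{frontmatter}
\title{Using Echo State Networks to Learn Optimal Value Functions\\ from Arbitrary Stationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

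\begin{abstract}
An Echo State Network (ESN) is a random recurrent network in which only a linear readout is trained. We prove that ESNs trained by regularised least squares on one stationary trajectory learn the \emph{optimal} value function, and an asymptotically optimal policy, of every discounted control problem with bounded rewards. The dynamics and rewards may depend on the infinite past in any measurable way. No ergodicity, mixing or continuity is assumed, and the training parameters are explicit functions of the sample size.

The result holds when there are finitely many actions, each taken with unknown positive probability. It also holds for an arbitrary action space when the agent knows how its actions were randomised. We show that in the remaining case, of infinitely many actions and unknown randomisation, no algorithm is universally consistent. We also treat the evaluation of a fixed policy with square integrable rewards, and give a finite sample bound containing no mixing coefficient.
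\end{abstract}

\begin{keyword}
Reservoir Computing \sep Reinforcement Learning \sep Stochastic Optimal Control \sep Universal Consistency
\end{keyword}
\end{frontmatter}

\section{Introduction}

An Echo State Network (ESN) \cite{Jaeger} turns a time series $z_k$ into a sequence of reservoir states
\begin{align*}
x_k=\sigma(\boldsymbol{A}x_{k-1}+\boldsymbol{C}z_k+\boldsymbol{\zeta})\in\mathbb{R}^n ,
\end{align*}
where $\sigma$ is the ReLU function and the weights $\boldsymbol{A},\boldsymbol{C},\boldsymbol{\zeta}$ are drawn at random. A functional of the past is then approximated by $W^\top x_k$, with the readout $W$ fitted by linear regression. Because $x_k$ remembers earlier inputs, ESNs are natural candidates for representing value functions when the Markov property fails.

Hart, Olding, Cox, Isupova and Dawes \cite{Hart} developed this idea. Their main result, Theorem 3.6 of \cite{Hart}, concerns a bounded, stationary and ergodic input process. It asserts that there exist a reservoir size, a memory length, a regularisation parameter and a sample size for which least squares approximately solves the Bellman equation of the policy that generated the data. This leaves two questions. The parameters depend on the unknown process, and the authors ask for computable ones. Moreover, the theorem says nothing about the optimal value function or the quality of an improved policy. There is also a flaw to repair: the loss in \cite{Hart} suffers from the double sampling bias \cite{Baird}, as we show in Remark \ref{rem:bias}.

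Other work answers parts of these questions under further hypotheses. The bias can be removed by least squares temporal difference learning \cite{BB}. Finite sample bounds are known for supervised reservoir computing under weak dependence \cite{GGOrisk}. For Markov control problems they are known under coverage conditions on the states, with mixing \cite{Antos} or independent \cite{XJ} data. Farias et al.\ \cite{Farias} learn optimal behaviour when the environment has a finite alphabet and finite memory. For non-Markov data, Kara and Y\"uksel \cite{KY} prove convergence of tabular Q-learning, and Kara \cite{Kara} treats linear temporal difference learning and quantised Q-learning under mixing conditions. Their limits are defined by an auxiliary Markov problem, and further assumptions such as filter stability are used to compare them with the true value.

For general stationary ergodic data, universally consistent \emph{forecasting} is well understood \cite{Algoet,JKW}, and discounted returns can even be forecast along individual sequences \cite{FW}. The closest result to ours is due to Kohler and Walk \cite{KW}, who give a universally consistent rule for optimal stopping. There the horizon is finite and fixed, and decisions do not influence the observed process. We do not know of an earlier universal consistency theorem for controlled processes of the generality considered here.

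Our main result, Theorem \ref{thm:main}, provides one. Given about $\ell$ data points, we use a reservoir with about $2\sqrt{\ell}$ neurons and memory $\sqrt{\log \ell}$, and regularisation parameter $1$. With these same parameters, and for every stationary process, the ESN learns:
\begin{enumerate}
\item[(a)] the value of the current policy, if the reward is square integrable;
\item[(b)] the optimal value and an asymptotically optimal policy, if the reward is bounded and each of finitely many actions has positive, unknown, conditional probability;
\item[(c)] the optimal value and an asymptotically optimal policy, if the reward is bounded, the action space is arbitrary, and actions are drawn from a known distribution.
\end{enumerate}
In (c) the optimum is over all history dependent policies that have a density with respect to that distribution. Theorem \ref{thm:impossible} completes the picture: with infinitely many actions and unknown probabilities, no method can learn the optimal value universally, even from independent data.

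The difficulty in (b) and (c) is that the approximation error of the reservoir decays arbitrarily slowly. Each step of value iteration can amplify it, and maximisation over infinitely many actions is not even continuous in $L^2$. Yet the number of steps must grow at a rate that is fixed in advance. In (b) we combine the iterates in such a way that the later, unreliable ones can do little harm. In (c) we regress on the return of an implementable policy, whose conditional mean cannot exceed the optimal value.

In Theorem \ref{thm:main}, as in \cite{KW}, the error is measured at the agent's present history. Theorem \ref{thm:frozen} returns to the criterion of \cite{Hart}, in which one fixed readout is tested against the invariant measure. It gives a corrected form of their theorem and extends it to the optimal value. Theorem \ref{thm:rate} gives a finite sample bound of the kind requested in \cite{Hart}.

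Section \ref{sec:background} describes the control problem and the reservoir. Section \ref{sec:results} contains the algorithms and the positive results, Section \ref{sec:decoy} contains the impossibility result, and Section \ref{sec:conclusions} lists what remains open.

\section{Background}\label{sec:background}

At time $k$ an agent makes an observation $\omega_k\in[-1,1]^{d-1}$, where $d\ge2$, and then takes an action $a_k\in[0,1]$. We write $z_k=(\omega_k,a_k)$. These ranges lose no generality, since every standard Borel space embeds measurably in an interval and we assume no continuity. In particular, unbounded observations may be passed through $\tanh$.

A \emph{history} is a sequence $z=(\ldots,z_{-1},z_0)$, and a \emph{functional} is a real Borel function of the history. We write $z\omega a$ for the history obtained by appending $(\omega,a)$ to $z$. Throughout, $\gamma\in[0,1)$ is the discount factor, $B=1/(1-\gamma)$, and $[t]_L$ is the point of $[-L,L]$ nearest to $t$. We fix a probability measure $\nu$ on $[0,1]$, whose support is the set of available actions.

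\begin{definition}
(Control problem) A control problem consists of a reward functional $\Rw$ and a Borel kernel $P(d\omega\,|\,z)$ giving the law of the next observation. A \emph{policy} draws each action from a $\nu$-density that depends measurably on everything seen so far. Its \emph{value} at $z$ is the expectation of $\sum_{k\ge0}\gamma^k\Rw(z_{\le k})$ when $z_{\le0}=z$ and the policy acts from time $1$.
\end{definition}

For a bounded function $f$ of the action and $0<\beta<\infty$, define the soft maximum and the Boltzmann density by
\begin{align*}
\M_\beta f=\frac1\beta\log\int e^{\beta f}d\nu,\qquad \pi_\beta[f]=e^{\beta(f-\M_\beta f)},
\end{align*}
and let $\M_\infty f$ be the $\nu$-essential supremum of $f$. Each $\M_\beta$ is monotone and $1$-Lipschitz in the supremum norm, and $\M_\beta f\uparrow\M_\infty f$ as $\beta\uparrow\infty$. If $|\Rw|\le1$, the Bellman operator
\begin{align*}
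\Phi_\beta Q(z)=\Rw(z)+\gamma\int \M_\beta Q(z\omega\,\cdot)\,P(d\omega\,|\,z)
\end{align*}
is therefore a $\gamma$-contraction on bounded functionals. We write $Q_h^\beta=\Phi_\beta^h0$ and $Q_h=Q_h^\infty$. The fixed point $Q^*$ of $\Phi_\infty$ is the \emph{optimal value functional}. We will need the following standard facts.

\begin{lemma}\label{lem:soft}
Suppose that $|\Rw|\le1$, and let $f,f'$ be functions of the action bounded by $B$.
\begin{enumerate}
\item[(i)] We have $|Q_h^\beta-Q_{h-1}^\beta|\le\gamma^{h-1}$. Hence $|Q_h^\beta|\le B$ and $|Q^*-Q_h|\le B\gamma^h$.
\item[(ii)] $Q_i^i\to Q^*$ pointwise as $i\to\infty$.
\item[(iii)] If $\beta<\infty$ then $\pi_\beta[f]\le e^{2\beta B}$ and $\int f\,\pi_\beta[f]\,d\nu\ge\M_\beta f$.
\item[(iv)] We have $|\M_\beta f-\M_\beta f'|\le c_\beta\int|f-f'|\,d\nu$, with $c_\beta=e^{2\beta B}$ for $\beta<\infty$. If $\nu$ has finite support, this also holds for $\beta=\infty$, with $1/c_\infty$ the smallest mass of an atom.
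\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $Q_1^\beta=\Rw$ and contraction. For (ii), suppose $f_\beta\uparrow f$ boundedly. Then $\M_\infty f\ge\lim_\beta\M_\beta f_\beta\ge\M_{\beta'}f$ for every finite $\beta'$, so $\M_\beta f_\beta\uparrow\M_\infty f$. By induction and monotone convergence, $Q_h^\beta\uparrow Q_h$ for each $h$. Since $|Q_i^i-Q^*|\le|Q_h^i-Q_h|+2B\gamma^h$ for $i\ge h$, part (ii) follows. The first bound in (iii) is immediate, and the second is the inequality $\int\pi\log\pi\,d\nu\ge0$ for $\pi=\pi_\beta[f]$. For (iv), the derivative of $\M_\beta$ along the segment from $f$ to $f'$ is the integral of $f'-f$ against a Boltzmann density. The case $\beta=\infty$ is clear.
\end{proof}

By induction, no policy has an expected $h$-step return above $Q_h$. By (iii), the Boltzmann densities of $Q^i_{i-1},\ldots,Q^i_1$ achieve an $i$-step return of at least $Q_i^i$. So (ii) shows that $Q^*$ is the supremum of the values of all policies.

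The data are a stationary process $\Z_k=(\omega_k,a_k)$, $k\in\mathbb{Z}$, together with the rewards $r_k=\Rw(\Z_{\le k})$. We always assume that the conditional law of $\omega_{k+1}$ given $\Z_{\le k}$ is $P(\cdot\,|\,\Z_{\le k})$. The learner knows neither $P$ nor $\Rw$. We denote the law of $\Z_{\le0}$ by $\mu$ and the norm of $L^2(\mu)$ by $\nm{\cdot}_\mu$.

\begin{definition}
(Exploring and randomised processes) The process $\Z$ is \emph{exploring} if the conditional law of $a_k$ given $(\Z_{<k},\omega_k)$ has a strictly positive density $b(\Z_{<k},\omega_k,\cdot)$ with respect to $\nu$. It is \emph{randomised} if $b\equiv1$.
\end{definition}

An agent that knows its own policy can arrange to be randomised. It generates each move from the past and an independent uniform seed, records the seed as $a_k$, and records the move in $\omega_{k+1}$. Then $Q^*$ is the optimum over policies that are absolutely continuous with respect to its own.

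The setting of \cite{Hart} is the case where $\nu$ is a point mass and the agent's moves are part of the observations. The target is then
\begin{align*}
V(\Z_{\le0})=\E\Big[\sum_{k\ge0}\gamma^kr_k\,\Big|\,\Z_{\le0}\Big].
\end{align*}
This is defined whenever $\E r_0^2<\infty$, and it agrees with $Q^*$ when $\Rw$ is bounded.

We use the same random reservoir as \cite{Hart}, which is due to Gonon, Grigoryeva and Ortega \cite{GGO}.

\begin{procedure}\label{proc}
(Random reservoir) Given $N$ and $T_0$, let $D=d(T_0+1)$. Independently of each other and of $\Z$, draw $\boldsymbol{A}_1,\ldots,\boldsymbol{A}_N$ uniformly from the unit ball of $\mathbb{R}^D$ and $\zeta_1,\ldots,\zeta_N$ uniformly from $[-\sqrt D,\sqrt D]$. Assemble the weights as in Procedure 1 of \cite{Hart}. After reading a history $z$, with $w=(z_0,\ldots,z_{-T_0})$, the ESN is in the state
\begin{align*}
x(z)=(\sigma(s),\sigma(-s)),\qquad s=(w,\ \boldsymbol{A}_1^\top w+\zeta_1,\ \ldots,\ \boldsymbol{A}_N^\top w+\zeta_N).
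\end{align*}
\end{procedure}

Only this formula will be used. It gives $n=2(D+N)$ and $\nm{x(z)}^2\le X^2:=D(1+4N)$.

Let $\F_k$ be the $\sigma$-algebra generated by the weights and $\Z_{\le k}$, and let $\G_k$ be generated by $\F_{k-1}$ and $\omega_k$. Suppose $\Z$ is exploring, and let $\xi$ be a $\G_k$-measurable random function of the action with $|\xi|\le2B$. Splitting the actions according to whether $b\ge t$ gives, for all $t>0$,
\begin{align}\label{eq:explore}
\E\Big(\int|\xi|\,d\nu\Big)^2\le\frac{\E\,\xi(a_k)^2}{t}+4B^2\psi(t),\qquad
\psi(t):=\E\,\nu\{a:b(\Z_{<0},\omega_0,a)<t\}.
\end{align}
Note that $\psi(t)\to0$ as $t\to0$.

\begin{remark}\label{rem:bias}
(Bias of the residual loss) The loss in \cite{Hart} is the average of $(W^\top(x_k-\gamma x_{k+1})-r_k)^2$ plus $\lambda\nm{W}^2$. Let the $\omega_k$ be independent fair signs and let $r_k=\omega_k$, so that $V=\omega_0$. Put $\mathcal{L}F=F(\Z_{\le0})-\gamma F(\Z_{\le1})$. For any reservoir and any $\lambda>0$, the large sample limit $F=W^\top x$ minimises $\E(\mathcal{L}F-\omega_0)^2+\lambda\nm{W}^2$. Differentiating along the ray through $W$ gives $\E[\mathcal{L}F(\mathcal{L}F-\omega_0)]\le0$, that is, $\E(\mathcal{L}F-\omega_0/2)^2\le1/4$. On the other hand $\E(\mathcal{L}V-\omega_0/2)^2=1/4+\gamma^2$, and $\mathcal{L}$ has norm at most $1+\gamma$. Hence
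\begin{align*}
\nm{F-V}_\mu\ge\frac{\sqrt{1+4\gamma^2}-1}{2(1+\gamma)} ,
\end{align*}
and the Bellman residual of $F$ is at least $1-\gamma$ times this number. The proof in \cite{Hart} misses the bias because it identifies the sampled residual with its conditional mean. We therefore use different regression targets.
\end{remark}

\section{Novel results for ESNs}\label{sec:results}

\subsection{Training ESNs with recursive least squares}

Given regressors $x_k$, targets $y_k$, and parameters $\lambda>0$ and $\theta\in(0,1]$, set $W_0=0$, $S_0=\lambda I$ and
\begin{align}\label{eq:rls}
W_{k+1}=\argmin_W\big\{(y_k-W^\top x_k)^2+(W-W_k)^\top S_k(W-W_k)\big\},\qquad S_{k+1}=S_k+\theta x_kx_k^\top .
\end{align}
For $\theta=1$ this is ordinary ridge regression on the first $k$ pairs. For a random sequence $Y=(Y_k)$ we write
\begin{align*}
\nm{Y}_\ell^2=\frac1\ell\sum_{k=0}^{\ell-1}\E Y_k^2 .
\end{align*}
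If $|Y_k|\le c$ for all $k$, then shifting $Y$ forward by $j$ steps increases $\nm{Y}_\ell$ by at most $c\sqrt{j/\ell}$.

Our first lemma says that a systematic error in the targets is amplified by a factor of at most $2/(2-\theta)$, however dependent the data are. The potential argument is standard in online regression \cite{AW}, and the factor $2$ at $\theta=1$ is familiar from $H^\infty$ filtering \cite{HK}. Taking $\theta$ small plays the role of the enlarged step size of Jin et al.\ \cite{Jin}.

\begin{lemma}\label{lem:rls}
Let $(\F_k)$ be any filtration. Let $x_k\in\mathbb{R}^n$ and $f_k$ be $\F_k$-measurable and let $y_k$ be $\F_{k+1}$-measurable, with $\nm{x_k}\le X$ and $|f_k|,|y_k|\le L$. Put
\begin{align*}
\bar y_k=\E[y_k\,|\,\F_k],\qquad g=\frac2{2-\theta},\qquad \Gamma=\frac n\theta\log\Big(e+\frac{\ell X^2}\lambda\Big).
\end{align*}
Then for every square integrable $\F_0$-measurable vector $U$,
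\begin{align*}
\nm{[W^\top x]_L-f}_\ell\le g\nm{\bar y-f}_\ell+4\Big(\nm{U^\top x-f}_\ell^2+\frac{\lambda\,\E\nm{U}^2}\ell\Big)^{1/2}+4L\sqrt{\Gamma/\ell}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $k$ and write
\begin{align*}
p=x_k^\top S_k^{-1}x_k,\qquad q=\frac p{1+p},\qquad u=(W_k-U)^\top x_k,\qquad v=y_k-U^\top x_k .
\end{align*}
Solving \eqref{eq:rls} gives $W_{k+1}=W_k+(1-q)(v-u)S_k^{-1}x_k$. The potential $\Psi_k=(W_k-U)^\top S_k(W_k-U)$ therefore satisfies
\begin{align*}
\Psi_{k+1}-\Psi_k&=2(1-q)u(v-u)+q(1-q)(v-u)^2+\theta\big((1-q)u+qv\big)^2\\
&=(1-q)\big[2uv-(2-\theta)u^2+(1-\theta)q(v-u)^2\big]+\theta qv^2=:\varphi(v).
\end{align*}
The coefficient of $v^2$ in $\varphi$ lies in $[0,q]$. Hence $\E[\varphi(v)\,|\,\F_k]\le\varphi(\bar v)+qL^2$, where $\bar v=\bar y_k-U^\top x_k$. Since $2-\theta=2/g$,
\begin{align*}
\varphi(\bar v)+\frac{(1-q)u^2}g=(1-q)\Big[2u\bar v-\frac{u^2}g+(1-\theta)q(\bar v-u)^2\Big]+\theta q\bar v^2 .
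\end{align*}
The square bracket is affine in $q$. At $q=0$ it is at most $g\bar v^2$. At $q=1$ it equals $(1-\theta)\bar v^2+2\theta u\bar v-\theta u^2/2$, which is at most $(1+\theta)\bar v^2$. The right hand side is thus at most
\begin{align*}
\big[(1-q)^2g+q(1-q)(1+2\theta)+q^2\theta\big]\bar v^2\le g\bar v^2 ,
\end{align*}
where we used $1+2\theta\le2+\theta\le2g$ and $\theta\le g$. We have shown that
\begin{align*}
\E[\Psi_{k+1}-\Psi_k\,|\,\F_k]\le-(1-q)u^2/g+g\bar v^2+qL^2 .
\end{align*}
Next, $\log\det S_{k+1}-\log\det S_k=\log(1+\theta p)\ge\theta q$, so $\sum_{k<\ell}q_k\le\Gamma$. Summing over $k$, with $\Psi_0=\lambda\nm{U}^2$ and $\Psi_\ell\ge0$, yields
\begin{align}\label{eq:potential}
\nm{\sqrt{1-q}\,u}_\ell^2\le g^2\nm{\bar v}_\ell^2+g\,\frac{\lambda\,\E\nm{U}^2+L^2\Gamma}\ell .
\end{align}
The error $|[W_k^\top x_k]_L-f_k|$ is bounded both by $|u|+|U^\top x_k-f_k|$ and by $2L$. Averaging these bounds with weights $1-q$ and $q$ shows that it is at most $\sqrt{1-q}\,|u|+|U^\top x_k-f_k|+2L\sqrt q$. Now use \eqref{eq:potential}, the bound $g\le2$, and $\nm{\bar v}_\ell\le\nm{\bar y-f}_\ell+\nm{U^\top x-f}_\ell$. The norm of the error is at most
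\begin{align*}
g\nm{\bar y-f}_\ell+3\nm{U^\top x-f}_\ell+\sqrt{2\lambda\,\E\nm{U}^2/\ell}+(2+\sqrt2)L\sqrt{\Gamma/\ell},
\end{align*}
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We train $H$ readouts on one reservoir, each taking its targets from the previous one. This arrangement is that of fixed-horizon temporal difference learning \cite{DeAsis}, and a similar recursion appears in \cite{KW}.

\begin{algo}\label{alg}
(Layered least squares) The parameters are $H,\beta,\lambda,\theta$, and the rewards satisfy $|r_k|\le1$. Set $\tQ_{0,k}=0$. For $h=1,\ldots,H$, let $W_{h,k}$ follow \eqref{eq:rls} with
\begin{align*}
x_k=x(\Z_{\le k}),\qquad y_{h,k}=r_k+\gamma\,\M_\beta\tQ_{h-1,k+1},
\end{align*}
and set $\tQ_{h,k}(a)=[W_{h,k}^\top\,x(\Z_{<k}\omega_ka)]_B$.
\end{algo}

When $\omega_{k+1}$ arrives, the layers are updated in the order $h=1,\ldots,H$. Hence $\tQ_{h,k}$ is $\G_k$-measurable, and $|y_{h,k}|\le1+\gamma B=B$. We denote the error of layer $h$ by $\xi_{h,k}(a)=\tQ_{h,k}(a)-Q_h^\beta(\Z_{<k}\omega_ka)$, and put
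\begin{align*}
e_{h,k}=|\xi_{h,k}(a_k)|,\qquad \bar e_{h,k}=\int|\xi_{h,k}|\,d\nu,\qquad
\delta_{h,k}=\M_\beta\tQ_{h,k}-\M_\beta Q_h^\beta(\Z_{<k}\omega_k\,\cdot).
\end{align*}
We measure how well the reservoir approximates $f\in L^2(\mu)$ by
\begin{align*}
\alpha_\ell(f)^2=\inf_U\ \E\Big[\nm{U^\top x-f}_\mu^2+\frac\lambda\ell\nm{U}^2\Big],
\end{align*}
where $U$ ranges over square integrable functions of the weights. The map $\alpha_\ell$ is positively homogeneous and $1$-Lipschitz on $L^2(\mu)$.

Apply Lemma \ref{lem:rls} to layer $h$, with $f_k=Q_h^\beta(\Z_{\le k})$ and $L=B$. Here $\bar y_k-f_k=\gamma\,\E[\delta_{h-1,k+1}\,|\,\F_k]$ and $|\delta_{h-1,k+1}|\le2B$. After shifting by one step, and using $g\le2$ and $\Gamma\ge1$, we obtain
\begin{align}\label{eq:layer}
\nm{e_h}_\ell\le g\gamma\nm{\delta_{h-1}}_\ell+4\alpha_\ell(Q_h^\beta)+8B\sqrt{\Gamma/\ell}.
\end{align}

Stationarity turns such time averaged bounds into bounds at a single time, by the averaging device of \cite{KW}.

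\begin{definition}\label{def:present}
(Estimate at the present time) Suppose an algorithm started at time $0$ outputs $\hQ_k$ at time $k$. Draw $K$ uniformly from $\{0,\ldots,\ell-1\}$, independently of everything else. Start the algorithm at time $-K$ instead, and denote its output at time $0$ by $\hQ^{(\ell)}$. Then
\begin{align}\label{eq:present}
\E\big|\hQ^{(\ell)}-Q^*(\Z_{\le0})\big|^2=\frac1\ell\sum_{k=0}^{\ell-1}\E\big|\hQ_k-Q^*(\Z_{\le k})\big|^2 .
\end{align}
\end{definition}

With the reservoir of Procedure \ref{proc}, this uses at most the last $\ell+T_0$ data points. By Jensen's inequality one may also average the estimate over $K$ instead of sampling $K$.

We can now give an explicit error bound. It is valid for any reservoir with bounded states, and it does not depend on how quickly the process mixes.

\begin{theorem}\label{thm:rate}
Let $\Z$ be stationary and $|\Rw|\le1$. Suppose $\nu$ has finite support, $a_k$ lies in this support, and each available action has probability at least $1/\kappa$ given $\G_k$. Run Algorithm \ref{alg} with $\beta=\infty$ and $\theta=1/H$, and output $\hQ_k=\tQ_{H,k}(a_k)$. Then
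\begin{align*}
\Big(\E\big|\hQ^{(\ell)}-Q^*(\Z_{\le0})\big|^2\Big)^{1/2}\le B\gamma^H+8\Big(\max_{h\le H}\alpha_\ell(Q_h)+2B\sqrt{\Gamma/\ell}\Big)\sum_{j=0}^{H-1}(\gamma\sqrt\kappa)^j .
\end{align*}
\end{theorem}

\begin{proof}
We have $\delta_{h,k}^2\le\max_a\xi_{h,k}(a)^2\le\kappa\,\E[e_{h,k}^2\,|\,\G_k]$, so $\nm{\delta_h}_\ell\le\sqrt\kappa\,\nm{e_h}_\ell$. Iterate \eqref{eq:layer} from $e_0=0$, noting that $g^H=(1-\frac1{2H})^{-H}\le2$. The result follows from Lemma \ref{lem:soft}(i) and \eqref{eq:present}.
\end{proof}

\begin{remark}
Take Procedure \ref{proc} and $\lambda=1$. Suppose each $Q_h$ is within $\tau$ in $L^2(\mu)$ of a mixture $w\mapsto\E[\phi_h(\boldsymbol{A}_1,\zeta_1)\sigma(\boldsymbol{A}_1^\top w+\zeta_1)]$ with $\E\phi_h^2\le\Lambda^2$, as in \cite{GGO}. Giving the $i$th random neuron the weight $\phi_h(\boldsymbol{A}_i,\zeta_i)/N$ shows that $\alpha_\ell(Q_h)^2\le\tau^2+5D\Lambda^2/N$. If $\gamma^2\kappa<1$, which includes policy evaluation, then a choice of $H$ of order $\log\ell$ gives an error of order
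\begin{align*}
\tau+\Lambda\sqrt{D/N}+\sqrt{n/\ell}\,\log(n\ell).
\end{align*}
For this class and this error criterion, we thus obtain the orders $1/\sqrt N$ and $1/\sqrt\ell$ anticipated in \cite{Hart}, up to a logarithm.
\end{remark}

\subsection{A universal choice of parameters}

From now on we use Procedure \ref{proc} with the following parameters, for $\ell\ge3$:
\begin{align}\label{eq:schedule}
N=\lceil\sqrt\ell\,\rceil,\qquad T_0=\lfloor\sqrt{\log\ell}\rfloor,\qquad H=\lceil(\log\ell)^{1/3}\rceil,\qquad\lambda=1,\qquad\theta=1/H .
\end{align}
Then $\Gamma=\ell^{1/2+o(1)}$. The next two lemmas show that these reservoirs approximate every functional, and that every \emph{fixed} layer is learned.

\begin{lemma}\label{lem:approx}
For each $f\in L^2(\mu)$ and $\epsilon>0$ there are a constant $C$ and readouts $U_\ell$, depending only on the weights, such that $\nm{U_\ell}\le C$ and $\limsup_\ell\E\nm{U_\ell^\top x-f}_\mu^2\le\epsilon$. In particular $\alpha_\ell(f)\to0$.
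\end{lemma}

\begin{proof}
Continuous functions of finitely many coordinates are dense in $L^2(\mu)$, and one layer ReLU networks are uniformly dense in the continuous functions on a cube \cite{Leshno}. It therefore suffices to treat $f=\sum_{j=1}^mc_j\sigma(u_j^\top w+t_j)$, where the $u_j$ are padded with zeros as $D$ grows. By homogeneity we may assume $\nm{u_j},|t_j|\le1/2$.

Say that neuron $i$ \emph{matches} $j$ if $\nm{\boldsymbol{A}_i-u_j}\le1/D$ and $|\zeta_i-t_j|\le1/D$. This has probability $D^{-D-3/2}$. So every $j$ is matched, except on an event of probability at most $m\exp(-ND^{-D-3/2})$. This tends to $0$ because $D\log D=o(\log\ell)$. On the exceptional event let $U_\ell=0$. Otherwise, for each $j$, add $c_j$ to the weight of the first neuron that matches $j$. Then $\nm{U_\ell}\le C:=\sum_j|c_j|$, and off the exceptional event $|U_\ell^\top x-f|\le C(\sqrt D+1)/D\to0$.
\end{proof}

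\begin{lemma}\label{lem:layers}
Let $\Z$ be stationary and exploring, and let $|\Rw|\le1$. Fix $h$ and $\beta$, where $\beta=\infty$ is allowed only if $\nu$ has finite support. Then $\nm{e_h}_\ell\to0$ and $\nm{\bar e_h}_\ell\to0$.
\end{lemma}

\begin{proof}
Both quantities vanish for $h=0$. Suppose the claim holds for $h-1$. Then $\nm{\delta_{h-1}}_\ell\le c_\beta\nm{\bar e_{h-1}}_\ell\to0$ by Lemma \ref{lem:soft}(iv). Hence $\nm{e_h}_\ell\to0$ by \eqref{eq:layer} and Lemma \ref{lem:approx}. Finally \eqref{eq:explore} gives $\limsup_\ell\nm{\bar e_h}_\ell^2\le4B^2\psi(t)$ for every $t>0$.
\end{proof}

Lemma \ref{lem:layers} has no uniformity in $h$ or $\beta$, and the learner cannot tell which layers are already accurate. We deal with this by the following three ways of forming the output.

\medskip\noindent\textbf{Output (a): evaluation.}
Run Algorithm \ref{alg} with $\beta=\infty$ on the rewards $[r_k]_H/H$, and output $\hQ_k=H\tQ_{H,k}(a_k)$.

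\medskip\noindent\textbf{Output (b): finitely many actions.}
Run Algorithm \ref{alg} with $\beta=\infty$. Allow each layer to move the estimate only as far as a true step of value iteration could:
\begin{align}\label{eq:chain}
C_{0,k}=0,\qquad C_{h,k}=C_{h-1,k}+\big[\tQ_{h,k}-C_{h-1,k}\big]_{\gamma^{h-1}} .
\end{align}
Output $\hQ_k=C_{H,k}(a_k)$. The policy proposed at time $k$ keeps the algorithm running, and at each time $t>k$ takes the smallest available action $\hat a_t$ that maximises $C_{H,t}$.

\medskip\noindent\textbf{Output (c): arbitrary actions.}
For each $i=1,\ldots,H$, run Algorithm \ref{alg} with $\beta=i$. Call its layers $\tQ^i_{h,k}$, and let $\pi^i_{h,k}=\pi_i[\tQ^i_{h,k}]$. Form the importance weighted returns \cite{Precup}
\begin{align}\label{eq:returns}
G^i_{0,k}=0,\qquad G^i_{h,k}=r_k+\gamma\,\pi^i_{h-1,k+1}(a_{k+1})\,G^i_{h-1,k+1},\qquad G^i_k=G^i_{i,k}.
\end{align}
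For rewards in $[0,1]$, the return $G_k^i$ is known before time $k+H$, and it lies in $[0,L]$ with $L=Be^{2BH^2}$. As in \cite{WO}, we handle the delay by treating each residue class of $k$ modulo $H$ separately. Define probability weights and a combined return by
\begin{align*}
\rho^i_k\propto\exp\Big(\ell^{-1/2}\sum_{1\le s\le k/H}G^i_{k-sH}\Big),\qquad G_k=\sum_{i=1}^H\rho^i_kG^i_k .
\end{align*}
Let $W_k$ be the ridge regression readout, with $\lambda=1$, for the pairs $(x_{k-sH},G_{k-sH})$, $1\le s\le k/H$. Output $\hQ_k=[W_k^\top x_k]_L$. The policy proposed at time $k$ selects $i$ with probability $\rho_k^i$ and keeps the algorithm running. It draws $a_{k+j}$ from the density $\pi^i_{i-j,k+j}$ for $1\le j<i$, and from $\nu$ afterwards.

\medskip
In (b) and (c), let $J_k$ be the value at $\Z_{\le k}$ of the policy proposed at time $k$, with the reservoir held fixed. Define $J^{(\ell)}$ from $J_k$ as in Definition \ref{def:present}. We can now state the main result.

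\begin{theorem}\label{thm:main}
Consider any control problem and any stationary process $\Z$ generated by it. Use the parameters \eqref{eq:schedule}, and in each case the corresponding output above.
\begin{enumerate}
\item[(a)] If $\nu$ is a point mass and $\E r_0^2<\infty$, then $\E|\hQ^{(\ell)}-V(\Z_{\le0})|^2\to0$ as $\ell\to\infty$.
\item[(b)] If $0\le\Rw\le1$, $\nu$ has finite support, and $\Z$ is exploring, then
\begin{align}\label{eq:main}
\E\big|\hQ^{(\ell)}-Q^*(\Z_{\le0})\big|^2\to0\qquad\text{and}\qquad\E\big|J^{(\ell)}-Q^*(\Z_{\le0})\big|\to0 .
\end{align}
\item[(c)] If $0\le\Rw\le1$, $\nu$ is arbitrary, and $\Z$ is randomised, then \eqref{eq:main} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:present} and its analogues for $V$ and $J$, it is enough to bound averages over $0\le k<\ell$.

\medskip\noindent\emph{Part (a).}
Let $V_h=\sum_{j<h}\gamma^j\E[r_j\,|\,\Z_{\le0}]$. Let $V_h'$ and $V'$ be defined like $V_h$ and $V$, but with the rewards $[r_j]_H$. By stationarity, $\nm{V'-V}_\mu$ and all the norms $\nm{V_h'-V_h}_\mu$ are at most
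\begin{align*}
\eta_\ell:=B\nm{\Rw-[\Rw]_H}_\mu\to0 .
\end{align*}
Apply Theorem \ref{thm:rate} with $\kappa=1$ and multiply by $H$. The root mean square error is at most
\begin{align*}
\eta_\ell+HB\gamma^H+8B\Big(\sup_h\alpha_\ell(V_h)+\eta_\ell+2HB\sqrt{\Gamma/\ell}\Big).
\end{align*}
The maps $\alpha_\ell$ are $1$-Lipschitz and tend to $0$ pointwise, so they tend to $0$ uniformly on compact subsets of $L^2(\mu)$. Since $V_h\to V$ in $L^2(\mu)$, it follows that $\sup_h\alpha_\ell(V_h)\to0$. The other terms tend to $0$ by \eqref{eq:schedule}.

\medskip\noindent\emph{Part (b): the value.}
Fix $k$ and an available action $a$, and evaluate all functionals at $\Z_{<k}\omega_ka$. By \eqref{eq:chain} we have $C_h\le\max(\tQ_h,\,C_{h-1}-\gamma^{h-1})$, while $Q_h\ge Q_{h-1}-\gamma^{h-1}$. Therefore
\begin{align*}
C_h-Q_h\le\max(\tQ_h-Q_h,\ C_{h-1}-Q_{h-1}).
\end{align*}
Together with the symmetric lower bound, this gives $|C_h-Q_h|\le\max_{j\le h}|\xi_{j,k}(a)|$. Moreover $|C_H-C_h|\le B\gamma^h$, whatever the later layers may be. Hence, for every $h\le H$,
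\begin{align*}
\epsilon_k:=\max_a\big|C_{H,k}(a)-Q^*(\Z_{<k}\omega_ka)\big|\le c_\infty\sum_{j\le h}\bar e_{j,k}+2B\gamma^h .
\end{align*}
Lemma \ref{lem:layers} gives $\limsup_\ell\nm{\epsilon}_\ell\le2B\gamma^h$ for each fixed $h$. So $\nm{\epsilon}_\ell\to0$, which proves the first limit.

\medskip\noindent\emph{Part (b): the policy.}
The gap $\Delta_t=\max_aQ^*(\Z_{<t}\omega_ta)-Q^*(\Z_{<t}\omega_t\hat a_t)$ satisfies $0\le\Delta_t\le\min(B,2\epsilon_t)$. It is a Borel function of the weights, $\Z_{<t}$ and $\omega_t$, so it is also defined along trajectories of the proposed policy. Let $\E'_k$ denote expectation under that policy given $\F_k$. Telescoping the Bellman equation gives
\begin{align}\label{eq:telescope}
Q^*(\Z_{\le k})-J_k=\sum_{j\ge1}\gamma^j\,\E'_k\Delta_{k+j}.
\end{align}
Let $p_t$ be the probability, given $\G_t$, of the action taken by $\Z$ at time $t$, and put $Y_{k,j}=\prod_{s=1}^{j-1}p_{k+s}^{-1}$. Since $\Z$ is exploring, the law under the policy is absolutely continuous on $\G_{k+j}$ with respect to the law of the data, with density at most $Y_{k,j}$. If there are $m$ actions then $\E Y_{k,j}=m^{j-1}$, and the law of $Y_{k,j}$ does not depend on $k$. So for every $c>0$,
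\begin{align*}
\frac1\ell\sum_{k<\ell}\E\,\E'_k\Delta_{k+j}\le c\big(2\nm{\epsilon}_\ell+B\sqrt{j/\ell}\big)+B\,\E\big[Y_{0,j}\mathbf{1}\{Y_{0,j}>c\}\big].
\end{align*}
Letting $\ell\to\infty$ and then $c\to\infty$ shows that the left hand side tends to $0$ for each $j$. It is bounded by $B$, so the second limit follows from \eqref{eq:telescope} by dominated convergence.

\medskip\noindent\emph{Part (c): no candidate exceeds $Q^*$.}
Put $v^i_{h,k}=\E[G^i_{h,k}\,|\,\F_k]$. By \eqref{eq:returns},
\begin{align}\label{eq:v}
v^i_{h,k}=r_k+\gamma\,\E\big[\pi^i_{h-1,k+1}(a_{k+1})\,v^i_{h-1,k+1}\,\big|\,\F_k\big].
\end{align}
Given $\G_{k+1}$, the action $a_{k+1}$ has law $\nu$ and $\pi^i_{h-1,k+1}$ is a fixed $\nu$-density. Induction on $h$ therefore gives $0\le v^i_{h,k}\le Q_h(\Z_{\le k})$ almost surely. Also $Q_h\le Q^*$, because rewards are nonnegative. The weights $\rho_k^i$ are $\F_k$-measurable, so
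\begin{align}\label{eq:upper}
v_k:=\E[G_k\,|\,\F_k]=\sum_i\rho^i_kv^i_{i,k}\in\big[0,\,Q^*(\Z_{\le k})\big].
\end{align}
This holds however inaccurate the layers are.

\medskip\noindent\emph{Part (c): each fixed candidate attains $Q^i_i$.}
Fix $i$, let $c=e^{2iB}$, and let $e,\bar e$ denote the errors of the run with $\beta=i$. Consider the shortfall $u_{h,k}=(Q_h^i(\Z_{\le k})-v^i_{h,k})_+\in[0,B]$. We have $v^i_{h,k}\ge\tQ^i_{h,k}(a_k)-e_{h,k}-u_{h,k}$ and $\E[e_{h,k}\,|\,\G_k]=\bar e_{h,k}$. Parts (iii) and (iv) of Lemma \ref{lem:soft} then give
\begin{align*}
\E\big[\pi^i_{h,k}(a_k)\,v^i_{h,k}\,\big|\,\G_k\big]
&\ge\M_i\tQ^i_{h,k}-c\,\bar e_{h,k}-c\,\E[u_{h,k}\,|\,\G_k]\\
&\ge\M_iQ^i_h(\Z_{<k}\omega_k\,\cdot)-2c\,\bar e_{h,k}-c\,\E[u_{h,k}\,|\,\G_k].
\end{align*}
Inserting this in \eqref{eq:v} yields
\begin{align*}
u_{h+1,k}\le c\,\E\big[2\bar e_{h,k+1}+u_{h,k+1}\,\big|\,\F_k\big].
\end{align*}
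Since $u_0=0$, Lemma \ref{lem:layers} and induction on $h$ show that $\nm{u_i}_\ell\to0$. Hence
\begin{align}\label{eq:lower}
\liminf_{\ell\to\infty}\frac1\ell\sum_{k<\ell}\E G^i_k\ge\E\,Q_i^i(\Z_{\le0}).
\end{align}

\medskip\noindent\emph{Part (c): aggregation.}
We use the standard bound for exponential weights \cite[Theorem 2.2]{CBL}. With $H$ experts, gains in $[0,L]$ and learning rate $\eta$, the weighted gain over $T$ rounds falls short of the gain of any expert by at most $\eta^{-1}\log H+\eta L^2T/8$, for every sequence of gains. Adding this bound over the $H$ residue classes gives, for every $i\le H$,
\begin{align*}
\frac1\ell\sum_{k<\ell}(G^i_k-G_k)\le\frac{H\log H+L^2/8}{\sqrt\ell}.
\end{align*}
The right hand side tends to $0$, since $L=\ell^{o(1)}$ by \eqref{eq:schedule}. Combine this with \eqref{eq:lower} and let $i\to\infty$, using Lemma \ref{lem:soft}(ii). We find that $\liminf_\ell\ell^{-1}\sum_{k<\ell}\E v_k\ge\E\,Q^*(\Z_{\le0})$. In view of the pointwise bound \eqref{eq:upper},
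\begin{align}\label{eq:squeeze}
\frac1\ell\sum_{k<\ell}\E\big|Q^*(\Z_{\le k})-v_k\big|\to0 .
\end{align}
The same holds with squares, because the terms are bounded by $B$.

\medskip\noindent\emph{Part (c): conclusion.}
Unrolling \eqref{eq:returns} gives
\begin{align*}
G^i_k=\sum_{j<i}\gamma^jr_{k+j}\prod_{s=1}^j\pi^i_{i-s,k+s}(a_{k+s}).
\end{align*}
The product is the likelihood ratio of the $i$th candidate policy against the data. So $v^i_{i,k}$ is the expected return of that policy over its first $i$ steps. Rewards are nonnegative, hence $v_k\le J_k\le Q^*(\Z_{\le k})$, and \eqref{eq:squeeze} proves the second limit in \eqref{eq:main}.

For the first limit, apply Lemma \ref{lem:rls} with $\theta=1$ to each residue class. The filtration is $\F_k$ restricted to the class, the targets are $G_k$, and $f_k=Q^*(\Z_{\le k})$. Given $\epsilon>0$, take $U_\ell$ and $C$ from Lemma \ref{lem:approx} with $f=Q^*$. Each class has at least $\ell'=\lfloor\ell/H\rfloor$ elements. Squaring the bounds and averaging them in proportion to the class sizes gives
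\begin{align*}
\nm{\hQ-f}_\ell^2\le12\nm{v-f}_\ell^2+48\Big(\E\nm{U_\ell^\top x-Q^*}_\mu^2+\frac{C^2+L^2\Gamma}{\ell'}\Big).
\end{align*}
The upper limit of the right hand side is at most $48\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{remark}
Parts (b) and (c) use only $g\le2$. They therefore hold equally with $\theta=1$, when every readout is an ordinary ridge regression. The reservoir enters the proof only through Lemma \ref{lem:approx} and the bound on $\Gamma$, so any sequence of reservoirs with these two properties may be used.
\end{remark}

\subsection{Training a fixed readout}

In \cite{Hart} the readout is frozen after training and tested on an independent history with law $\mu$. No bound like that of Theorem \ref{thm:rate} can hold for this criterion. A symmetric two state chain that switches rarely enough will almost certainly hide the reward of one state during training. (See \cite{Nobel} for deeper obstructions in regression from ergodic data.) If the parameters may depend on the process, as they do in \cite{Hart}, then a single linear readout approximates the optimal value, for any action space.

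\begin{theorem}\label{thm:frozen}
Let $\Z$ be stationary, ergodic and exploring, let $\nu$ be arbitrary, and let $|\Rw|\le1$. For any $\epsilon>0$ and $\delta\in(0,1)$ there exist $N,T_0,H,\beta$ such that the reservoir has the following property with probability at least $1-\delta$. For every $\lambda>0$, the readout $W_{H,k}$ of Algorithm \ref{alg} with $\theta=1$ converges almost surely as $k\to\infty$ to a vector $W_H$ with
\begin{align*}
\nm{W_H^\top x-Q^*}_\mu<\epsilon .
\end{align*}
If $\nu$ is a point mass, the same holds for $V$ assuming only $\E r_0^2<\infty$, provided we train on $[r_k]_c/c$ for a sufficiently large constant $c$ and multiply the readout by $c$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:soft}(ii), choose an integer $H=\beta$ with $\nm{Q_H^\beta-Q^*}_\mu<\epsilon/2$. Fix the reservoir. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto its readouts, and let $\Sigma=\int xx^\top d\mu$. Almost surely all $x_k$ and all $W_{h,k}$ lie in the range of $\Sigma$, on which $\Sigma$ is invertible.

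We claim that $W_{h,k}\to W_h$ almost surely, where $W_0=0$ and $W_h^\top x=\Pi\,\Phi_\beta[W_{h-1}^\top x]_B$. Suppose this holds for $h-1$. Since $x$ is bounded, the target $y_{h,k}$ differs by $o(1)$ from the stationary sequence
\begin{align*}
r_k+\gamma\,\M_\beta\big[W_{h-1}^\top x(\Z_{\le k}\omega_{k+1}\,\cdot)\big]_B .
\end{align*}
The conditional mean of this sequence given $\F_k$ is $\Phi_\beta[W_{h-1}^\top x]_B(\Z_{\le k})$. The ergodic theorem, applied to both sides of the normal equations, proves the claim for $h$.

Now put $\epsilon_h=\nm{W_h^\top x-Q_h^\beta}_\mu$. As $\Pi$ has norm at most $1$, Lemma \ref{lem:soft}(iv) and \eqref{eq:explore} give, for every $t>0$,
\begin{align*}
\epsilon_h\le\nm{\Pi Q_h^\beta-Q_h^\beta}_\mu+c_\beta\big(\epsilon_{h-1}^2/t+4B^2\psi(t)\big)^{1/2}.
\end{align*}
Let $N$ and $T_0$ grow as in \eqref{eq:schedule}, with $H$ and $\beta$ fixed. The first term tends to $0$ in probability by Lemma \ref{lem:approx}. By induction so does $\epsilon_H$, which proves the first assertion. For the second, choose $c$ with $B\nm{\Rw-[\Rw]_c}_\mu<\epsilon/2$ and apply the first with tolerance $\epsilon/(2c)$.
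\end{proof}

For policy evaluation, the Bellman residual of a functional $F$ is at most $(1+\gamma)\nm{F-V}_\mu$. So Theorem \ref{thm:frozen} delivers the conclusion sought in \cite{Hart}, with the same reservoir and without bounded inputs.

\subsection{Connection to Partially Observed Markov Decision Processes}

A partially observed Markov decision process defines a control problem in our sense, with $P$ the predictive law of the next observation. For this the data must be collected by an agent whose actions depend only on the observed history and on independent randomness. The functional $Q^*$ is then the best value attainable from observations. Theorem \ref{thm:main} requires neither filter stability nor any observability condition.

The two examples of \cite{Hart} illustrate its scope. In Bee World the bee moves uniformly at random within an interval, and a uniformly random initial position and phase make the data stationary. Part (c) applies after rescaling, so the optimal value and an asymptotically optimal policy can be learned from one random flight. In the market making example, the stationary inventory under the initial policy is Gaussian and the reward is quadratic. This violates the boundedness hypothesis of \cite{Hart}, but the evaluation of that policy is covered by part (a) and by Theorem \ref{thm:frozen}.

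\section{Decoy World}\label{sec:decoy}

Theorem \ref{thm:main} allows either unknown action probabilities or infinitely many actions. We now show that no algorithm can allow both. The construction uses an action that appears to be rewarding everywhere, because the agent who collected the data took it almost only on a finely scattered set where it is rewarding. Hiding such a dependence in fine structure is an idea of Robins and Ritov \cite{RR}. With infinitely many actions, the deception can be repeated for ever within one problem.

\begin{theorem}\label{thm:impossible}
Let $\gamma>0$ and let $\nu$ have infinite support. Let $\hQ^{(\ell)}$ be any sequence of possibly randomised estimators based on $(\Z_k,r_k)_{-\ell<k\le0}$. Then there are a control problem with rewards in $\{0,1\}$ and an exploring i.i.d.\ process $\Z$ for which $\hQ^{(\ell)}$ does not converge in probability to $Q^*(\Z_{\le0})$.
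\end{theorem}

\begin{proof}
Partition $[0,1]$ into Borel sets $I_0,I_1,\ldots$ of positive $\nu$-measure. The observations are independent and uniform on $[0,1]$, whatever the actions. A \emph{world} is specified by Borel sets $F_j\subset[0,1]$ and Borel functions $b_j:[0,1]\to(0,2^{-j-1}]$, for $j\ge1$. On observing $\omega$, the agent draws its action from $\nu(\cdot\,|\,I_j)$ with probability $b_j(\omega)$, and from $\nu(\cdot\,|\,I_0)$ with the remaining probability. The reward is $1$ if $a\in I_j$ and $\omega\in F_j$ for some $j\ge1$, and $0$ otherwise. The data are i.i.d.\ and exploring, and
\begin{align*}
Q^*(\Z_{\le0})=r_0+\gamma Bs,\qquad s=\operatorname{Leb}\Big(\bigcup_jF_j\Big).
\end{align*}
Suppose the theorem is false. Then $\hat s_\ell=(\hQ^{(\ell)}-r_0)/(\gamma B)$ converges in probability to $s$ in every world.

Let $\mathcal{W}_0$ be the world with $F_j=\emptyset$ and $b_j\equiv4^{-j-1}$ for all $j$. Put $j_1=1$ and $\ell_0=0$. We construct $\mathcal{W}_i$ by changing $\mathcal{W}_{i-1}$ at the single index $j=j_i$.

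First consider the \emph{decoy}, obtained from $\mathcal{W}_{i-1}$ by setting $F_j=[0,1]$. It has $s=1$, so there is $\ell_i>\ell_{i-1}$ such that $\mathbb{P}(\hat s_{\ell_i}>3/4)>7/8$ in the decoy.

Next let $m=2^{j+1}$. Divide $[0,1]$ into $M$ equal blocks, and each block into $m$ equal cells. Let $F_j$ be the union of one cell from each block, chosen uniformly and independently. For $t\in(0,1)$ put
\begin{align*}
b_j=4^{-j-1}\big((1-t)m\mathbf{1}_{F_j}+t\big)\in(0,2^{-j-1}].
\end{align*}
With probability at least $1-\ell_i^2/M$, the $\ell_i$ observations lie in distinct blocks. Given such observations, the indicators $\mathbf{1}_{F_j}(\omega_k)$ are independent with mean $1/m$. After averaging over $F_j$, the pairs $(a_k,r_k)$ are therefore independent, and each action has the same law as in the decoy. Each reward differs from its value in the decoy with probability at most $t$. So the averaged law of the data is within total variation distance $\ell_i^2/M+\ell_it$ of the law in the decoy.

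Choose $M$ and $t$ to make this distance at most $1/8$. Then some realisation of $F_j$ gives a world $\mathcal{W}_i$ in which $\mathbb{P}(\hat s_{\ell_i}>3/4)>3/4$. Finally, choose $j_{i+1}>j_i$ with $\ell_i2^{-j_{i+1}}\le1/4$.

Let $\mathcal{W}_\infty$ be the world with all these changes made. It differs from $\mathcal{W}_i$ only at indices $j\ge j_{i+1}$, and in either world these indices have total probability at most $2^{-j_{i+1}}$ given any observation. The laws of $\ell_i$ data points in the two worlds are thus within distance $1/4$. So in $\mathcal{W}_\infty$ we have $\mathbb{P}(\hat s_{\ell_i}>3/4)>1/2$ for every $i$. But in $\mathcal{W}_\infty$ we also have $s\le\sum_{j\ge1}2^{-j-1}=1/2$, a contradiction.
\end{proof}

Theorem \ref{thm:frozen} applies to every one of these worlds. Good training parameters therefore exist for each of them, but no rule can select such parameters from the data in all of them. An existence theorem of the kind stated in \cite{Hart} is thus strictly weaker than universal consistency.

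\section{Conclusions and future work}\label{sec:conclusions}

We have shown that ESNs trained by least squares, with parameters that depend only on the sample size, learn optimal values and policies from a single stationary trajectory. For exploring data and $\gamma>0$, universal learning of the optimal value with unknown action probabilities is possible exactly when there are finitely many actions. When the agent knows its own randomisation, it is possible for every action space. In both positive cases an ESN achieves it.

Several questions remain. The convergence in Theorem \ref{thm:main} is in mean, and we have not proved an almost sure version. Our control results need bounded rewards, so the optimisation of the market making problem, as opposed to the evaluation of a policy, is not covered. Finally, the importance weights in \eqref{eq:returns} can be very large, and output (c) is designed for generality rather than speed. It would be useful to find a variant with smaller variance that keeps the one sided bound \eqref{eq:upper}.

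\begin{thebibliography}{99}

\bibitem{Jaeger} H.~Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).

\bibitem{Hart} A.~G. Hart, K.~R. Olding, A.~M.~G. Cox, O.~Isupova, J.~H.~P. Dawes, Using Echo State Networks to approximate value functions for control, arXiv:2102.06258 (2021).

\bibitem{Baird} L.~Baird, Residual algorithms: reinforcement learning with function approximation, in: International Conference on Machine Learning, 1995.

\bibitem{BB} S.~J. Bradtke, A.~G. Barto, Linear least-squares algorithms for temporal difference learning, Machine Learning 22 (1996) 33--57.

\bibitem{GGOrisk} L.~Gonon, L.~Grigoryeva, J.-P. Ortega, Risk bounds for reservoir computing, Journal of Machine Learning Research 21 (240) (2020).

\bibitem{Antos} A.~Antos, C.~Szepesv\'ari, R.~Munos, Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path, Machine Learning 71 (2008) 89--129.

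\bibitem{XJ} T.~Xie, N.~Jiang, Batch value-function approximation with only realizability, in: International Conference on Machine Learning, 2021.

\bibitem{Farias} V.~F. Farias, C.~C. Moallemi, B.~Van Roy, T.~Weissman, Universal reinforcement learning, IEEE Transactions on Information Theory 56 (2010) 2441--2454.

\bibitem{KY} A.~D. Kara, S.~Y\"uksel, Q-learning for stochastic control under general information structures and non-Markovian environments, arXiv:2311.00123 (2023).

\bibitem{Kara} A.~D. Kara, Reinforcement learning with function approximation for non-Markov processes, arXiv:2601.00151 (2026).

\bibitem{Algoet} P.~Algoet, Universal schemes for prediction, gambling and portfolio selection, Annals of Probability 20 (1992) 901--941.

\bibitem{JKW} D.~Jones, M.~Kohler, H.~Walk, Weakly universally consistent forecasting of stationary and ergodic time series, IEEE Transactions on Information Theory 58 (2012) 1191--1202.

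\bibitem{FW} J.~Forster, M.~K. Warmuth, Relative loss bounds for temporal-difference learning, Machine Learning 51 (2003) 23--50.

\bibitem{KW} M.~Kohler, H.~Walk, On data-based optimal stopping under stationarity and ergodicity, Bernoulli 19 (2013) 931--953.

\bibitem{GGO} L.~Gonon, L.~Grigoryeva, J.-P. Ortega, Approximation bounds for random neural networks and reservoir systems, Annals of Applied Probability 33 (2023) 28--69.

\bibitem{AW} K.~S. Azoury, M.~K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Machine Learning 43 (2001) 211--246.

\bibitem{HK} B.~Hassibi, T.~Kailath, $H^\infty$ bounds for least-squares estimators, IEEE Transactions on Automatic Control 46 (2001) 309--314.

\bibitem{Jin} C.~Jin, Z.~Allen-Zhu, S.~Bubeck, M.~I. Jordan, Is Q-learning provably efficient?, in: Advances in Neural Information Processing Systems, 2018.

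\bibitem{DeAsis} K.~De Asis, A.~Chan, S.~Pitis, R.~S. Sutton, D.~Graves, Fixed-horizon temporal difference methods for stable reinforcement learning, in: AAAI Conference on Artificial Intelligence, 2020.

\bibitem{Leshno} M.~Leshno, V.~Y. Lin, A.~Pinkus, S.~Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861--867.

\bibitem{Precup} D.~Precup, R.~S. Sutton, S.~Singh, Eligibility traces for off-policy policy evaluation, in: International Conference on Machine Learning, 2000.

\bibitem{WO} M.~J. Weinberger, E.~Ordentlich, On delayed prediction of individual sequences, IEEE Transactions on Information Theory 48 (2002) 1959--1976.

\bibitem{CBL} N.~Cesa-Bianchi, G.~Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

\bibitem{Nobel} A.~B. Nobel, Limits to classification and regression estimation from ergodic processes, Annals of Statistics 27 (1999) 262--273.

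\bibitem{RR} J.~M. Robins, Y.~Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Statistics in Medicine 16 (1997) 285--319.

\end{thebibliography}
\end{document}
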